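\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\allowdisplaybreaks

\newcommand{\reals}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Bregman Parallel Direction Method of Multipliers via a Single Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman parallel direction method of multipliers (PDMM) of Yu, A\c{c}\i kme\c{s}e and Mesbahi minimizes a sum of convex functions held by the vertices of a graph. We give a short proof of its global convergence theorem. The primal, averaging and dual updates together minimize one function, and comparing two points yields both the Lyapunov inequality and the $O(1/T)$ rate, with the original step sizes and constants. We also prove that the whole sequence converges to a KKT point, a step that the original proof leaves out. Two examples mark the limits of this last claim.
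\end{abstract}

\section{Introduction}
In sensor networks and multiagent systems, $m$ agents often have to agree on a decision while each knows only its own cost and talks only to its neighbors. With convex costs $f_i$ and a closed convex set $\X\subseteq\reals^n$, their task is
\begin{equation}
\underset{u\in\X}{\text{minimize}}\quad \sum_{i=1}^m f_i(u).
\label{problem}
\end{equation}

The alternating direction method of multipliers (ADMM) \cite{boyd} is a standard tool for \eqref{problem}. It has a variant in which all agents update at once \cite{meng}, and another whose penalty is a Bregman divergence \cite{wang}. Yu, A\c{c}\i kme\c{s}e and Mesbahi \cite{yu} merged the two into Bregman PDMM. Their main theorem says that a Lyapunov function drops in each iteration by at least a residual, and that the iterates tend to a KKT point.

Their proof treats the updates one at a time. It writes the primal update with subgradients and normal vectors, applies the three-point identity four times, and joins the pieces through a Pythagorean lemma and a variance lemma. A second computation gives the rate. The later analysis of a stochastic variant \cite{stochastic} relies on the same two lemmas, and we know of no other proof. Both arguments stop once the residual tends to zero, which by itself does not make the iterates converge.

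Here we observe that the three updates minimize one function $J$, and that \emph{the Lyapunov function drops by at least $\min J$}. This takes one application of an elementary fact about convex functions, after which completing a square bounds $\min J$ from below. We need no subgradient calculus, no three-point identity, and no separate lemma for the averaging or the dual step. The rate is a special case of the same inequality, and the same elementary fact identifies the limit of the iterates.

The tools are classical. The elementary fact is the one behind the proximal inequality of Chen and Teboulle \cite{chen}. Reading a primal-dual iteration as one proximal step is an idea of He and Yuan \cite{he}; see \cite{chambolle,jiang} for Bregman versions. We pass from a cluster point to a limit by the usual Fej\'er argument \cite{bauschke,pauwels}. The Lyapunov function and the use of $P-P^2\succeq0$ come from \cite{yu}. Our contribution is the function $J$, which absorbs mirror averaging by carrying a second copy of the primal variable.

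After the background in \S\ref{prelim}, we construct $J$ in \S\ref{method} and state the theorems in \S\ref{convergence}. The examples are in \S\ref{examples}, closing comments in \S\ref{conclusion}, and the proofs in the Appendix.

\section{Preliminaries and Background}\label{prelim}

\subsection{Notation}
Bold letters stand for stacked vectors $\bu=(u_1,\ldots,u_m)$ with $u_i\in\reals^n$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_p$ for the $l_p$ norm. On $\reals^n$ they satisfy
\begin{equation}
\norm{u}_p^2\geq\sigma\norm{u}^2,\qquad \sigma=\min\{1,n^{\frac2p-1}\}.
\label{norms}
\end{equation}
The function $\iota_\X$ is $0$ on $\X$ and $+\infty$ elsewhere, and $\dom f$ is the set where $f$ is finite.

\subsection{Minimizers of convex functions}
A perturbation that vanishes to first order cannot create a minimizer of a convex function.

\begin{lemma}\label{flat}
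Let $G$ be a finite convex function on a convex set $\mathcal{C}$, and let $z\in\mathcal{C}$. Let $r(z)=0$ and $r(w)=o(\norm{w-z})$ as $w\to z$. If $z$ is a local minimizer of $G+r$ on $\mathcal{C}$, then $z$ minimizes $G$ on $\mathcal{C}$.
\end{lemma}

\subsection{Mirror maps and Bregman divergence}
A differentiable convex function $h$ on an open convex set $\D$ has the Bregman divergence
\[
B_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle\geq0 .
\]
For fixed $v$, the definition shows that $B_h(\cdot,v)-h$ is affine and that $B_h(u,v)=o(\norm{u-v})$ as $u\to v$. The gradient of such an $h$ is continuous \cite[Cor.~25.5.1]{rockafellar}, so $B_h$ is continuous on $\D\times\D$. One calls $h$ a \emph{mirror map} if it is strictly convex, $\nabla h$ is onto, and $\norm{\nabla h(u)}\to\infty$ as $u$ approaches the boundary of $\D$.

As in \cite{yu}, divergences are defined on $\D\times\D$. When we allow the first argument to be a boundary point, $h$ is extended there by lower semicontinuity, which preserves convexity.

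\subsection{Graphs and distributed optimization}
The network is described by a symmetric, stochastic, irreducible matrix $P\in\reals^{m\times m}$, with $P_{ij}>0$ only if vertex $i$ can read the variables of vertex $j$. We abbreviate $(P\otimes I_n)\bu$ to $P\bu$ and put $Q\bu=\bu-P\bu$. By irreducibility, $Q\bu=0$ exactly when $u_1=\cdots=u_m$. Problem \eqref{problem} therefore amounts to minimizing
\[
F(\bu)=\sum_i\bigl(f_i(u_i)+\iota_\X(u_i)\bigr)
\]
subject to $Q\bu=0$. Its Lagrangian is
\[
L(\bu,\bnu)=F(\bu)+\langle\bnu,Q\bu\rangle .
\]

\section{Bregman Parallel Direction Method of Multipliers}\label{method}

\subsection{The Algorithm}
The method uses a mirror map $\phi$ and convex functions $\varphi_1,\ldots,\varphi_m$ on $\D\subseteq\reals^n$, with parameters $\tau,\rho>0$ and $\delta_i\geq0$. Put
\[
\Phi(\bu)=\sum_i\phi(u_i),\qquad
\Psi(\bu)=\sum_{i:\,\delta_i>0}\frac{\delta_i}{\rho}\varphi_i(u_i).
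\]
Algorithm~\ref{alg} is \cite[Algorithm~2]{yu} in stacked form; step \eqref{primal} splits over the vertices. As in \cite{yu}, the iterates $\bx^{(t)},\by^{(t)}$ are understood to exist and to lie in $(\X\cap\D)^m$, since otherwise the next update is undefined.

\begin{algorithm}
\caption{Bregman PDMM \cite{yu}}\label{alg}
\begin{algorithmic}
\REQUIRE $\bx^{(0)}\in(\X\cap\D)^m$, $\bnu^{(0)}\in\reals^{mn}$.
\FOR{$t=0,1,2,\ldots$}
\STATE compute
\begin{subequations}
\begin{align}
\by^{(t)}&=\argmin_{\bv\in\X^m}\ \sum_{i,j}P_{ij}B_\phi(v_i,x_j^{(t)})\label{average}\\
\bx^{(t+1)}&=\argmin_{\bu}\ \tfrac1\rho L(\bu,\bnu^{(t)})\notag\\
&\qquad+B_\Phi(\bu,\by^{(t)})+B_\Psi(\bu,\bx^{(t)})\label{primal}\\
\bnu^{(t+1)}&=\bnu^{(t)}+\tau Q\bx^{(t+1)}\label{dual}
\end{align}
\end{subequations}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Bregman PDMM via a Single Minimization}
We measure the distance from a pair $(\bu,\bnu)$ to the $t$-th iterate by
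\begin{equation}
\begin{aligned}
V_t(\bu,\bnu)={}&\tfrac1{2\tau\rho}\norm{\bnu-\bnu^{(t)}}^2\\
&+B_\Phi(\bu,\by^{(t)})+B_\Psi(\bu,\bx^{(t)}).
\end{aligned}
\label{distance}
\end{equation}
Fix $t$ and regard $\bx^{(t+1)}$ as given. For $\bv\in\X^m$ define
\begin{align}
M(\bv)={}&\sum_{i,j}P_{ij}B_\phi(v_i,x_j^{(t+1)}),\notag\\
J(\bu,\bv,\bnu)={}&V_t(\bu,\bnu)+M(\bv)\notag\\
&+\tfrac1\rho\bigl(L(\bu,\bnu^{(t)})-L(\bx^{(t+1)},\bnu)\bigr).\label{J}
\end{align}
The three variables do not interact. The terms in $\bu$ form the objective of \eqref{primal}. Those in $\bv$ form the objective of \eqref{average} at time $t+1$. Those in $\bnu$ form a convex quadratic whose minimizer is \eqref{dual}. Hence
\begin{equation}
z=(\bx^{(t+1)},\by^{(t+1)},\bnu^{(t+1)})\ \text{ minimizes } J.
\label{minimizer}
\end{equation}

\section{Convergence}\label{convergence}
A pair $(\bx^\star,\bnu^\star)$ with $\bx^\star\in\dom F$ is a \emph{KKT point} if
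\begin{equation}
Q\bx^\star=0,\qquad \bx^\star\text{ minimizes }L(\cdot,\bnu^\star).
\label{kkt}
\end{equation}
We work under the hypotheses of \cite{yu}.

\begin{assumption}\label{assumption}\leavevmode
\begin{enumerate}
\item[(a)] Each $f_i:\reals^n\to\reals\cup\{+\infty\}$ is a closed proper convex function.
\item[(b)] A KKT point $(\bx^\star,\bnu^\star)$ exists.
\item[(c)] The closure of the open convex set $\D$ contains $\X$. On $\D$, each $\varphi_i$ is differentiable and strictly convex, and $\phi$ is a mirror map with
\begin{equation}
B_\phi(u,v)\geq\tfrac\mu2\norm{u-v}_p^2,\quad u,v\in\X\cap\D.
\label{strong}
\end{equation}
\item[(d)] Besides being symmetric, stochastic and irreducible, $P$ satisfies $P\succeq0$.
\end{enumerate}
\end{assumption}

The residual and the Lyapunov function of \cite{yu} are
\begin{align*}
R(t+1)={}&\tfrac\gamma2\norm{Q\bx^{(t+1)}}^2+B_\Phi(\bx^{(t+1)},\by^{(t)})\\
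&+B_\Psi(\bx^{(t+1)},\bx^{(t)}),\\
V(t)={}&V_t(\bx^\star,\bnu^\star).
\end{align*}
Since divergences are defined on $\D\times\D$, the definition of $V$ presupposes $\bx^\star\in\D^m$, in \cite{yu} and here. Remark~\ref{boundary} treats boundary points.

\begin{remark}\label{sumrule}
The second condition in \eqref{kkt} says that $-(Q\bnu^\star)_i\in\partial(f_i+\iota_\X)(x_i^\star)$ for all $i$, which is the form used in \cite{stochastic}. In \cite{yu} this set is written $\partial f_i(x_i^\star)+N_\X(x_i^\star)$, where $N_\X$ is the normal cone. That form always implies ours. The two agree under the subdifferential sum rule, which \cite{yu} adopts in its Lemma~1 and equation~(20). The rule holds if $f_i$ is real valued, or more generally if the relative interiors of $\dom f_i$ and $\X$ meet \cite[Thm.~23.8]{rockafellar}. Our proofs do not use it.
\end{remark}

The main result is \cite[Theorem~1]{yu}.

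\begin{theorem}\label{main}
Under Assumption~\ref{assumption}, run Algorithm~\ref{alg} with
\begin{equation}
\tau\leq\rho(\mu\sigma-\gamma),\qquad 0<\gamma<\mu\sigma,
\label{steps}
\end{equation}
where $\sigma$ is given by \eqref{norms}. For every $t\geq0$,
\begin{equation}
V(t)-V(t+1)\geq R(t+1).
\label{descent}
\end{equation}
Moreover, $R(t)\to0$, and $(\bx^{(t)},\bnu^{(t)})$ converges to a KKT point.
\end{theorem}

The idea is to subtract from $J$ the same divergences that it contains, but centered at $z$. What remains is convex, so by Lemma~\ref{flat} it is still minimized at $z$. At $(\bx^\star,\bx^\star,\bnu^\star)$ the two primal copies coincide, the averaging cost $M$ cancels, and the value is at most $V(t)-V(t+1)$. At $z$ the value is $J(z)$, which is at least $R(t+1)$.

Making the comparison with $0$ in place of $\bnu^\star$ gives the ergodic rate \cite[Theorem~2]{yu}.

\begin{theorem}\label{rate}
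In the setting of Theorem~\ref{main}, take $\bnu^{(0)}=0$. The averages $\bar\bx^{(T)}=\frac1T\sum_{t=1}^T\bx^{(t)}$ satisfy
\begin{align*}
&F(\bar\bx^{(T)})-F(\bx^\star)\\
&\qquad\leq\frac\rho T\bigl(B_\Phi(\bx^\star,\by^{(0)})+B_\Psi(\bx^\star,\bx^{(0)})\bigr),\\
&\tfrac12\norm{Q\bar\bx^{(T)}}^2\leq\frac{V(0)}{\gamma T}.
\end{align*}
\end{theorem}

\begin{remark}\label{boundary}
In the simplex applications of \cite{yu}, $\bx^\star$ may lie on the boundary of $\D^m$. Our proofs of \eqref{descent}, of $R(t)\to0$ and of Theorem~\ref{rate} cover this case as written, since they only need $\Phi(\bx^\star)$ and $\Psi(\bx^\star)$ to be finite. Convergence to a KKT point is false in that generality, as the next section shows.
\end{remark}

\section{Examples}\label{examples}
The examples below play no part in the proofs. They show that the last claim of Theorem~\ref{main} depends on the two conventions just discussed. In both, $m=n=2$, $P_{ij}=\frac12$, $\rho=1$, $\tau=\frac12$, $\gamma=\frac14$ and $\delta_i=0$.

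\emph{A solution on the boundary.} Let $\X$ be the probability simplex and $\phi$ the negative entropy on the positive orthant, so that $\mu=p=\sigma=1$. Write $x_i=(s_i,1-s_i)$, and take $f_1(x_1)=-2s_1$ and $f_2(x_2)=4s_2$. Start from $s_1=s_2=\frac12$ and $\bnu=0$. The multipliers keep the form $\nu_1=-\nu_2=\frac q2(1,-1)$, for which
\[
L(\bx,\bnu)=(q-2)s_1+(4-q)s_2\quad\text{on }\X^2.
\]
The unique solution is $s_1=s_2=0$, and it forms a KKT point with such a $\bnu$ exactly when $2\leq q\leq4$.

Step \eqref{average} averages the log-odds $\ell_i=\ln\frac{s_i}{1-s_i}$, and step \eqref{primal} subtracts the coefficient of $s_i$ in $L$. The mean of the log-odds thus falls by $1$ in each iteration, and
\begin{gather*}
\ell_1^{(t+1)}=2-t-q^{(t)},\qquad \ell_2^{(t+1)}=q^{(t)}-4-t,\\
q^{(t+1)}=q^{(t)}+\tfrac12\bigl(s_1^{(t+1)}-s_2^{(t+1)}\bigr).
\end{gather*}
While $0\leq q^{(t)}\leq3$, the increment of $q$ lies between $0$ and $\frac12\min\{1,e^{2-t}\}$. These upper bounds sum to $1+\frac{e}{2(e-1)}<1.8$. By induction, $q^{(t)}$ increases to a limit below $1.8$. So $\bx^{(t)}$ tends to the solution, but the limit of $\bnu^{(t)}$ is not a KKT multiplier. A different boundary failure, for mirror descent with a specially built kernel, appears in \cite{bolte}.

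\emph{Failure of the sum rule.} Let $\phi=\frac12\norm{\cdot}^2$ on $\reals^2$ and $\X=\reals\times\{0\}$. Let each $f_i$ be the indicator of the closed unit disc centered at $(0,1)$. Then $\dom F=\{0\}$, so $\bx^{(t)}=0$ and $\bnu^{(t)}=\bnu^{(0)}$ for $t\geq1$. This limit satisfies \eqref{kkt}. However, $\partial f_i(0)+N_\X(0)=\{0\}\times\reals$. The normal cone form of the KKT conditions therefore holds at $(0,0)$, yet fails at the limit if $\nu_1^{(0)}=-\nu_2^{(0)}=(1,0)$.

\section{Conclusions}\label{conclusion}
One iteration of Bregman PDMM minimizes a single function, whose minimum value bounds the decrease of the Lyapunov function from below. Global convergence and the $O(1/T)$ rate both follow from this bound. For boundary solutions the rate survives, but the multipliers may have the wrong limit. It would be useful to know how to recover a KKT multiplier from the iterates in that case.

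\section*{APPENDIX}

\subsection{Lemma~\ref{flat}}
\begin{proof}
Take $w\in\mathcal{C}$ and put $w_s=z+s(w-z)$. For small $s>0$, convexity and local minimality give
\[
G(w)-G(z)\geq\frac{G(w_s)-G(z)}{s}\geq-\frac{r(w_s)}{s}.
\]
The right side tends to $0$ with $s$.
\end{proof}

\subsection{Theorem~\ref{main}}
\begin{proof}[Proof of \eqref{descent} and of $R(t)\to0$]
Write $\bx=\bx^{(t+1)}$ and $\by=\by^{(t+1)}$. The function
\begin{align*}
r(\bu,\bv,\bnu)={}&B_{\Phi+\Psi}(\bu,\bx)+B_\Phi(\bv,\by)\\
&+\tfrac1{2\tau\rho}\norm{\bnu-\bnu^{(t+1)}}^2
\end{align*}
vanishes to first order at the point $z$ of \eqref{minimizer}. The rows of $P$ sum to one, so $M-\Phi$ is affine. Thus $(\Phi+\Psi)(\bu)$, $\Phi(\bv)$ and $\norm{\bnu}^2$ all cancel in $J-r$, which equals $F(\bu)/\rho$ plus an affine function on the convex set $\dom J$. Lemma~\ref{flat} with $G=J-r$ gives $J-r\geq J(z)$ on $\dom J$.

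Evaluate this at $(\bx^\star,\bx^\star,\bnu)$, for any $\bnu$. There $r=V_{t+1}(\bx^\star,\bnu)+B_\Phi(\bx^\star,\bx)$. Also $M(\bx^\star)=B_\Phi(\bx^\star,\bx)$, because the $x_i^\star$ coincide and the columns of $P$ sum to one. Since $L(\bx^\star,\bnu^{(t)})=F(\bx^\star)$, we obtain
\begin{equation}
\begin{aligned}
&V_t(\bx^\star,\bnu)-V_{t+1}(\bx^\star,\bnu)\\
&\qquad\geq J(z)+\tfrac1\rho\bigl(L(\bx,\bnu)-F(\bx^\star)\bigr).
\end{aligned}
\label{compare}
\end{equation}

It remains to bound $J(z)$. Inserting \eqref{dual} into \eqref{J} gives
\[
J(z)=R(t+1)+M(\by)-\tfrac12\bigl(\gamma+\tfrac\tau\rho\bigr)\norm{Q\bx}^2 .
\]
By \eqref{strong}, \eqref{norms} and $\bx=P\bx+Q\bx$,
\begin{align*}
\tfrac2{\mu\sigma}M(\by)&\geq\sum_{i,j}P_{ij}\norm{y_i-x_j}^2\\
&=\norm{\by}^2-2\langle\by,P\bx\rangle+\norm{\bx}^2\\
&=\norm{\by-P\bx}^2+\norm{Q\bx}^2+2\langle P\bx,Q\bx\rangle .
\end{align*}
The last term is nonnegative, as the eigenvalues of $P$ lie in $[0,1]$. Condition \eqref{steps} says that $\gamma+\tau/\rho\leq\mu\sigma$, so
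\begin{equation}
J(z)\geq R(t+1)+\tfrac{\mu\sigma}2\norm{\by-P\bx}^2 .
\label{value}
\end{equation}
For $\bnu=\bnu^\star$, the last term of \eqref{compare} is nonnegative by \eqref{kkt}. This proves \eqref{descent}. As $V\geq0$, it also shows that the right side of \eqref{value} is summable over $t$, and so tends to zero.
\end{proof}

\begin{proof}[Proof that the iterates converge]
By the last sentence and \eqref{strong}, the vectors $Q\bx^{(t)}$, $\bx^{(t+1)}-\by^{(t)}$ and $\by^{(t)}-P\bx^{(t)}$ tend to zero. Hence so does $\by^{(t)}-\bx^{(t)}$. Since $V(t)\leq V(0)$, the pairs $(\by^{(t)},\bnu^{(t)})$ are bounded, again by \eqref{strong}. Choose a subsequence along which they converge to some $(\hat\bx,\hat\bnu)$. Along it, $\bx^{(t)}$ and $\bx^{(t+1)}$ also tend to $\hat\bx$, and $Q\hat\bx=0$.

We claim that $\hat\bx\in\D^m$. Fix a closed ball in $\D^m$ centered at $\bx^\star$. For $\bu$ in this ball, the bounds $B_\Phi(\bu,\by^{(t)})\geq0$ and $B_\Phi(\bx^\star,\by^{(t)})\leq V(0)$ give
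\[
\langle\nabla\Phi(\by^{(t)}),\bu-\bx^\star\rangle\leq V(0)+\Phi(\bu)-\Phi(\bx^\star).
\]
The right side is bounded on the ball, so $\nabla\Phi(\by^{(t)})$ is bounded. The claim follows because $\nabla\phi$ diverges at the boundary of $\D$.

Next, \eqref{primal} implies that for all $\bu\in\D^m$,
\begin{align*}
L(\bx^{(t+1)},\bnu^{(t)})\leq{}&L(\bu,\bnu^{(t)})\\
&+\rho B_\Phi(\bu,\by^{(t)})+\rho B_\Psi(\bu,\bx^{(t)}).
\end{align*}
Pass to the limit along the subsequence. As $F$ is lower semicontinuous and the divergences are continuous,
\[
L(\hat\bx,\hat\bnu)\leq L(\bu,\hat\bnu)+\rho B_{\Phi+\Psi}(\bu,\hat\bx).
\]
Taking $\bu=\bx^\star$ shows that $\hat\bx\in\dom F$. By Lemma~\ref{flat} with $\mathcal{C}=\dom F$, the point $\hat\bx$ minimizes $L(\cdot,\hat\bnu)$. So $(\hat\bx,\hat\bnu)$ is a KKT point.

Finally, apply \eqref{descent} with this KKT point. The sequence $V_t(\hat\bx,\hat\bnu)$ is nonincreasing, and by continuity it tends to zero along the subsequence. Hence it tends to zero. By \eqref{distance} and \eqref{strong}, $\bnu^{(t)}\to\hat\bnu$ and $\by^{(t)}\to\hat\bx$, and therefore $\bx^{(t)}\to\hat\bx$.
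\end{proof}

\subsection{Theorem~\ref{rate}}
\begin{proof}
By \eqref{value}, $J(z)\geq0$. Summing \eqref{compare} with $\bnu=0$, and then \eqref{descent}, over $t=0,\ldots,T-1$ gives
\begin{gather*}
\sum_{t=1}^T\bigl(F(\bx^{(t)})-F(\bx^\star)\bigr)\leq\rho V_0(\bx^\star,0),\\
\frac\gamma2\sum_{t=1}^T\norm{Q\bx^{(t)}}^2\leq V(0).
\end{gather*}
Divide by $T$, and use $\bnu^{(0)}=0$ and the convexity of $F$ and $\norm{Q\,\cdot}^2$.
\end{proof}

\end{document}
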